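# How Many Pairs Does Mini-Batch AUC Optimization Need? A Sharp, Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mini-batch AUC optimization (MBA) minimizes an elastic net penalized squared loss on $S$ randomly drawn positive/negative pairs. Its original guarantee asks for order $\varepsilon^{-2}\log(d/p)$ pairs to reach objective error $\varepsilon$ with probability $1-p$ in dimension $d$. We prove that the error is at most $(1+o(1))V/(2S)$ plus an additive confidence term, where $V$ is an explicit functional of the dataset. For the ridge penalty, a matching lower bound holds on every dataset. These bounds take effect once $S\gtrsim\kappa\log(1/p)$, where $\kappa$ is the squared data radius divided by the ridge weight. No logarithm of the dimension or effective dimension appears, and the sampled second moment matrix need not be spectrally accurate. For the ridge penalty we lower this requirement further and show that the result is optimal up to constants.

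*Index Terms*—Area under curve, pair sampling, elastic net, ridge leverage, algorithmic stability, concentration inequalities.

## I. INTRODUCTION

Training a linear ranker for the area under the ROC curve (AUC) involves a loss over all positive/negative pairs. The MBA algorithm of Gultekin, Saha, Ratnaparkhi, and Paisley [1] draws $S$ pairs, estimates the first two moments of their differences, and solves one elastic net problem. Their main result, Theorem 4, states that the full objective is then within $\varepsilon$ of its minimum with probability $1-p$, provided $S$ exceeds a bound whose leading term is of order

$$\frac{R_xR_w^2\|\Sigma_N\|_2}{\varepsilon^2}\log\frac dp. \tag{1}$$

Here $R_x$ and $R_w$ bound the squared norms of inputs and weights, and $\Sigma_N$ is the second moment of the differences. Pair sampling for general losses is studied in [2], [3].

Better rates follow from the least squares literature. Let $\ell$ be the largest ridge leverage of a pair, $\kappa\ge\ell$ its norm-based upper bound, and $d_\lambda$ the effective dimension. These are defined in Section II. Classical asymptotics suggest an error of about $V/(2S)$, and the question is how large $S$ must be for this to hold.

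The closest answer is due to Hsu, Kakade, and Zhang [4]. They obtain a high-probability ridge bound in terms of $V$ when $S\gtrsim\ell\log(d_\lambda/p)$, a condition inherited from matrix concentration. Mourtada and Rosasco [5] and Vaškevičius and Zhivotovskiy [6] avoid the logarithm for ridge regression when $S\gtrsim\kappa$. Their bounds hold in expectation, and both papers note that such arguments do not readily give deviation bounds. The stability bounds of [7], recently made log-free in [8], hold with high probability. However, they measure noise in the Euclidean norm and divide by a curvature constant, so they do not recover $V$. Precise expansions are known for convex penalties under sub-Gaussian designs [9], and for ridge regression under concentration assumptions on the features [10]. Such assumptions, like the moment equivalence in [11], hold only with poor constants for rare categorical features.

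We prove, for every dataset and every elastic net with positive ridge weight, that with probability $1-p$

$$\text{objective error}\ \le\ (1+\eta)\frac{V}{2S}+\frac{C\nu\log(8/p)}{\eta S}\qquad\text{once}\qquad S\ge C_\eta\,\kappa\log\frac8p.$$

Here $\nu$ is at most the largest squared residual. For the ridge penalty the reverse inequality holds with $1-\eta$ and the last term subtracted. In that case $S\gtrsim\ell\log(\min\{d_\lambda,\kappa/\ell\}/p)$ suffices, and this order cannot be improved. For the elastic net we also obtain a two-sided, penalty-dependent description of the error.

The main new tool is a packing inequality (Lemma 4), which converts leave-$k$-out stability into exponential tails with relative error. It extends the leave-one-out reasoning of [5], [6]. The linearized estimator we compare with is that of Bellec and Kuchibhotla [9]. The ridge analysis splits a random matrix into degree-raising and degree-lowering parts, an idea from the Fock space approach to matrix inequalities [12], [13].

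Section II fixes notation and recalls standard tools. Section III introduces the linearized problem, and Section IV proves the guarantees. Section V shows that the conditions on $S$ are needed. Section VI concludes.

## II. BACKGROUND

### A. The Sampling Model

Let $P$ denote the average over the $N=N_+N_-$ differences $z=x_i^+-x_j^-\in\mathbb R^d$, which we call pairs. We assume they are not all zero. Over all its rounds, MBA draws independent $z_1,\dots,z_S\sim P$, and $P_S$ denotes the average over these draws. Put $\mu_N=Pz$ and $\Sigma_N=Pzz^\top$. For $\lambda_1\ge0$ and $\lambda_2>0$, let

$$\mathcal L_N(w)=\tfrac12w^\top\Sigma_Nw-w^\top\mu_N+\lambda_1\|w\|_1+\tfrac{\lambda_2}2\|w\|_2^2 .$$

Define $\mu_S,\Sigma_S,\mathcal L_S$ in the same way from $P_S$. The minimizers are $w_N$ and $w_S$, and MBA returns $w_S$.

Write $\|v\|_M^2=v^\top Mv$, $H=\Sigma_N+\lambda_2I$, and $H_S=\Sigma_S+\lambda_2I$. The residual of a pair is $r=r(z)=1-z^\top w_N$. Define

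$$V=P\big[r^2\|z\|_{H^{-1}}^2\big],\quad \ell=\max_z\|z\|_{H^{-1}}^2,\quad \kappa=\max_z\frac{\|z\|_2^2}{\lambda_2},\quad d_\lambda=\max\{1,\operatorname{tr}H^{-1}\Sigma_N\}.$$

Let $\nu>0$ be the smallest number such that, for all vectors $v$ and all pairs $z$,

$$P[r^2(z^\top v)^2]\le\nu\|v\|_H^2,\qquad r(z)^2\|z\|_{H^{-1}}^2\le\nu\ell. \tag{2}$$

Then $\nu\le\max_z r^2$. Since $\mathcal L_N(w_N)\le\mathcal L_N(0)$ gives $Pr^2\le1$, we also have $V\le\ell\le\kappa$.

Throughout, $p\in(0,1)$, $t=\log(8/p)>2$, and $\eta\in(0,1/2]$. The letter $C$ denotes sufficiently large absolute constants, and $\sigma_1,\dots,\sigma_S$ are independent random signs.

### B. Concentration Tools

**Lemma 1:** Let $\mathcal F$ be a class of functions with $|f|\le b$ and $Pf^2\le\sigma^2$, and let $Z=\sup_{\mathcal F}|(P_S-P)f|$.

(i) (Talagrand's inequality [14], [15].) For $t'>0$ and $\alpha\in(0,1]$, each of $Z-\mathbb EZ$ and $\mathbb EZ-Z$ is, with probability at least $1-e^{-t'}$, at most
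$$\alpha\,\mathbb EZ+C\sigma\sqrt{t'/S}+Cbt'/(\alpha S).$$

(ii) (Symmetrization and contraction [16].) We have $\mathbb EZ\le2\mathbb E\sup_{\mathcal F}|S^{-1}\sum_s\sigma_sf(z_s)|$. If the maps $\phi_s$ are $L$-Lipschitz and vanish at $0$, then for bounded $T\subset\mathbb R^S$,
$$\mathbb E\sup_{a\in T}\Big|\sum_s\sigma_s\phi_s(a_s)\Big|\le2L\,\mathbb E\sup_{a\in T}\Big|\sum_s\sigma_sa_s\Big|.$$

(iii) ([4, Theorem 2(1)].) If $S\ge C\ell(t+\log d_\lambda)$, then $H_S\succeq H/2$ with probability at least $1-e^{-t}$.

## III. THE LINEARIZED PROBLEM

Define the error vector, the excess objective, and the two sampling errors by

$$u=w_S-w_N,\quad D(v)=\mathcal L_N(w_N+v)-\mathcal L_N(w_N),\quad g=(P_S-P)[rz],\quad \Delta=\Sigma_S-\Sigma_N.$$

The function $\Omega(v)=D(v)-\frac12\|v\|_H^2$ is convex and vanishes at $0$. It is nonnegative by optimality of $w_N$, and identically zero if $\lambda_1=0$. Expanding the quadratics gives

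$$F_S(v):=\mathcal L_S(w_N+v)-\mathcal L_S(w_N)=F(v)+\tfrac12v^\top\Delta v,\qquad F(v):=D(v)-g^\top v. \tag{3}$$

Thus $u$ minimizes $F_S$. For $c>0$, let $\bar u_c$ minimize $D(v)-c\,g^\top v$, and write $\bar u=\bar u_1$. These vectors depend on the sample only through the average $g$.

We compare $u$ with $\bar u$ under any one of three conditions:

- **(A)** $S\ge C\eta^{-3}\kappa\,(t+\log\frac1\eta)$.
- **(B)** $S\ge C\eta^{-3}\ell\,(t+\log\frac1\eta)+C\ell\log d_\lambda$.
- **(C)** $\lambda_1=0$ and $S\ge C\eta^{-2}\ell\,(t+\log\frac\kappa\ell)$.

Matrix concentration is used only under (B). Each condition implies $S\ge\ell t/\eta^2$, which is enough to locate the norm of $g$.

**Lemma 2:** If $S\ge\ell t/\eta^2$, then with probability at least $1-2e^{-t}$,
$$\Big|\|g\|_{H^{-1}}-\sqrt{V/S}\Big|\le2\eta\sqrt{V/S}+C\sqrt{\nu t/S}.$$

**Proof:** The variable $Z=\|g\|_{H^{-1}}$ is the supremum in Lemma 1 for the class $\{rz^\top v:\|v\|_H\le1\}$. By (2) we may take $\sigma^2=\nu$ and $b=\sqrt{\nu\ell}$. With $\alpha=\eta$, we get $|Z-\mathbb EZ|\le\eta\mathbb EZ+C\sqrt{\nu t/S}$ with the stated probability. Integrating the upper tail gives
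$$\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le(1+\eta)\mathbb EZ+C\sqrt{\nu/S}.$$
Finally, $S\,\mathbb EZ^2=V-\|P[rz]\|_{H^{-1}}^2$, which lies in $[V-\nu,V]$ by (2). Combining these estimates proves the claim. ∎

## IV. THEORETICAL ANALYSIS

By (3), it suffices to control the quadratic form $\Delta$ at the two sample-dependent vectors $u$ and $\bar u$. Section V shows that a bound over all vectors is false in our range of $S$.

### A. The Elastic Net

We split a squared score change according to its size relative to the residual:

$$(z^\top v)^2=f_v(z)+h_v(z),\qquad f_v=\min\{(z^\top v)^2,\eta^2r^2\},\qquad h_v=\big((z^\top v)^2-\eta^2r^2\big)_+.$$

The first part can be controlled uniformly. Following the usual localization of multiplier processes [17], put

$$\psi(x)=\mathbb E\sup_{D(v)\le x}\Big|\frac1S\sum_s\sigma_sr(z_s)z_s^\top v\Big|,\qquad \rho=\inf\Big\{x>0:\psi(x)\le\frac x{16}\Big\}+\frac{C_0\nu t}S,$$

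where $C_0\ge1$ is an absolute constant fixed in the next proof. Convexity of $D$ makes $\psi(x)/x$ nonincreasing, so $\psi(x)\le x/16$ for $x\ge\rho$. Cauchy–Schwarz gives $\psi(x)\le\sqrt{2xV/S}$, and hence

$$\rho\le(512V+C_0\nu t)/S. \tag{4}$$

**Lemma 3:** If $S\ge\ell t$, then with probability at least $1-3e^{-t}$, every $v$ satisfies

$$|g^\top v|\le\tfrac12\max\{D(v),\rho\},\qquad |(P_S-P)f_v|\le C\eta\max\{D(v),\rho\}. \tag{5}$$

**Proof:** For the class $\{rz^\top v:D(v)\le\rho\}$ we have $\mathbb EZ\le\rho/8$, $\sigma^2=2\nu\rho$, and $b=\sqrt{2\nu\ell\rho}$. Lemma 1(i) with $\alpha=1$ gives $Z\le\rho/4+C\sqrt{\nu\rho t/S}$, except with probability $e^{-t}$. This is at most $\rho/2$ for large $C_0$. If $D(v)>\rho$, apply the bound to $\rho v/D(v)$, at which $D$ is at most $\rho$. This proves the first inequality.

For the second, let $x=2^j\rho$ with integer $j\ge0$, and consider $\{f_v:D(v)\le x\}$. We can write $f_v=\phi(rz^\top v)$, where $\phi(a)=\min\{a^2/r^2,\eta^2r^2\}$, and $\phi=0$ if $r=0$. This map is $2\eta$-Lipschitz, so Lemma 1(ii) gives $\mathbb EZ\le8\eta\psi(x)\le\eta x/2$.

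Since $0\le f_v\le\eta|rz^\top v|$, we may take $\sigma^2=2\eta^2\nu x$ and $b=\eta\sqrt{2\nu\ell x}$. Lemma 1(i) with $t'=2^{j/2}t$ gives $Z\le C\eta x$. The failure probabilities sum over $j$ to at most $2e^{-t}$. For a given $v$, use the smallest $j$ with $D(v)\le2^j\rho$. ∎

Where $h_v>0$, the residual is at most $|z^\top v|/\eta$. The influence of such a pair on the solution is therefore bounded by a multiple of its own score change. The following deterministic lemma exploits this.

**Lemma 4 (Packing):** Let $\mathcal I$ be a finite set with numbers $(r_i)_{i\in\mathcal I}$, and let $\mathcal J$ be a family of $k$-element subsets. Suppose each $J\in\mathcal J$ has a vector $a(J)\in\mathbb R^{\mathcal I}$ such that, for all $J,J'\in\mathcal J$,

$$\|a(J)-a(J')\|_\infty\le\theta\sum_{j\in J\setminus J'}\big(|a_j(J)|+|r_j|\big)+\theta\sum_{j\in J'\setminus J}\big(|a_j(J')|+|r_j|\big), \tag{6}$$

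where $k\theta\le\eta^2/16$. Put $h_i(J)=(a_i(J)^2-\eta^2r_i^2)_+$ and $M(J)=\sum_{i\in\mathcal I}[h_i(J)+\eta a_i(J)^2]$. Then for every $m>0$,

$$\sum_{J\in\mathcal J}\frac{k!\,m}{(m+M(J))^{k+1}}\prod_{j\in J}\big[(1-\eta)h_j(J)\big]\le1. \tag{7}$$

**Proof:** Let $\xi_i$ be independent exponential variables of rate $\beta$, and set $\tau_i=(\eta^2r_i^2+\xi_i)^{1/2}$. Let $\mathcal A_J$ be the event that

$$\eta h_j(J)<\xi_j\le h_j(J)\quad\text{for all }j\in J,\qquad \xi_i>h_i(J)+\eta a_i(J)^2\quad\text{for all }i\notin J.$$

On $\mathcal A_J$, every $j\in J$ has $h_j(J)>0$, and so $\eta a_j(J)^2\le\tau_j^2\le a_j(J)^2$. Together with $|r_j|\le\tau_j/\eta$, this gives $|a_j(J)|+|r_j|\le2\tau_j/\eta$. Every $i\notin J$ satisfies $\tau_i^2>(1+\eta)a_i(J)^2$.

These events are disjoint. Indeed, suppose $\mathcal A_J$ and $\mathcal A_{J'}$ both occur with $J\ne J'$. Choose $i$ in the symmetric difference with $\tau_i$ largest, say $i\in J\setminus J'$. Then
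$$|a_i(J)|-|a_i(J')|>\big(1-(1+\eta)^{-1/2}\big)\tau_i\ge\eta\tau_i/4.$$
But (6) bounds the left side by $\theta\cdot2k\cdot2\tau_i/\eta\le\eta\tau_i/4$, a contradiction.

By independence,
$$\Pr(\mathcal A_J)\ge\beta^ke^{-\beta M(J)}\prod_{j\in J}\big[(1-\eta)h_j(J)\big].$$
The right sides therefore sum to at most one for every $\beta>0$. Integrating against the probability density $me^{-m\beta}$ gives (7). ∎

We apply the lemma twice, once to an enlarged sample and once to the dataset itself. Set $\bar\ell=\kappa$ under (A) and $\bar\ell=2\ell$ under (B). Let $\mathcal E$ be the event that $\|z\|^2_{H_S^{-1}}\le\bar\ell$ for all $N$ pairs. Under (A) it always holds. Under (B) it has probability at least $1-e^{-t}$, by Lemma 1(iii).

**Lemma 5:** Let $\theta=\bar\ell/S$, and let $k\ge1$ be an integer with $k\theta\le\eta^2/16$. Put
$$Y=P_Sh_u+2\eta\|u\|_{H_S}^2+\eta\rho,\qquad \bar Y=Ph_{\bar u}+\eta\|\bar u\|_H^2+\eta\rho.$$
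Then

$$\text{(i)}\ \ \mathbb E\Big[\mathbb 1_{\mathcal E}\frac{\eta\rho}Y\Big(\frac{(1-\eta)Ph_u}Y\Big)^k\Big]\le1,\qquad \text{(ii)}\ \ \mathbb E\Big[\frac{\eta\rho}{\bar Y}\Big(\frac{(1-\eta)(P_Sh_{\bar u}-\eta\|\bar u\|_H^2)_+}{\bar Y}\Big)^k\Big]\le1.$$

**Proof:** (i) Draw $S+k$ independent pairs, indexed by $\mathcal I$, and write $r_i=r(z_i)$. For $J\subset\mathcal I$, let $u(J)$ minimize
$$G_J(v)=\frac1{2S}\sum_{i\notin J}(r_i-z_i^\top v)^2+\lambda_1\|w_N+v\|_1+\frac{\lambda_2}2\|w_N+v\|_2^2.$$
Let $H_J$ be the Hessian of the quadratic part. When $|J|=k$, $u(J)$ is the MBA error vector for the sample outside $J$. Let $\mathcal J$ consist of the $k$-sets for which this sample satisfies $\mathcal E$, and put $a_i(J)=z_i^\top u(J)$.

To check (6), take $J,J'\in\mathcal J$ and let $K=J\cap J'$. The vector $S^{-1}\sum_{j\in J\setminus J'}(a_j(J)-r_j)z_j$ is a subgradient of $G_K$ at $u(J)$. Since $H_K\succeq H_J$, every pair has $\|z\|^2_{H_K^{-1}}\le\bar\ell$. Strong convexity of $G_K$ gives
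$$\|u(J)-u(K)\|_{H_K}\le\frac{\sqrt{\bar\ell}}S\sum_{j\in J\setminus J'}\big(|a_j(J)|+|r_j|\big).$$
The same holds with $J$ and $J'$ exchanged. Now $|z_i^\top v|\le\sqrt{\bar\ell}\,\|v\|_{H_K}$ yields (6).

Take $m=S\eta\rho$. The $k$ indices in $J$ contribute at most $2k\bar\ell\|u(J)\|_{H_J}^2\le S\eta\|u(J)\|_{H_J}^2$ to $M(J)$. Hence $m+M(J)\le SY$, with $Y$ computed from the sample outside $J$. Substitute this in (7) and take expectations. Given that sample, $\prod_{j\in J}h_j(J)$ has mean $(Ph_{u(J)})^k$. All $k$-sets contribute equally, and $k!\binom{S+k}k\ge S^k$. This proves (i).

(ii) We have $\max_zh_{\bar u}\le S\theta\|\bar u\|_H^2$. If $k>S$, the positive part in (ii) vanishes, so assume $k\le S$. Condition on $z_{k+1},\dots,z_S$, and let $\mathcal I$ consist of $n$ copies of each of the $N$ pairs. For each $k$-set $J$, let $g(J)$ and $\bar u(J)$ be obtained by using its members as $z_1,\dots,z_k$. Put $a_i(J)=z_i^\top\bar u(J)$ for $i\in\mathcal I$. Strong convexity of $D$ gives
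$$\|\bar u(J)-\bar u(J')\|_H\le\|g(J)-g(J')\|_{H^{-1}}\le\frac{\sqrt\ell}S\sum_{j\in J\triangle J'}|r_j|,$$
so (6) holds.

With $m=nN\eta\rho$ we have $m+M(J)\le nN\bar Y$. Write (7) as a sum over ordered $k$-tuples of distinct elements of $\mathcal I$, and let $n\to\infty$. The proportion of tuples with a repeated element tends to zero. After removing the conditioning, we obtain
$$\mathbb E\Big[\frac{\eta\rho}{\bar Y}\prod_{s=1}^k\frac{(1-\eta)h_{\bar u}(z_s)}{\bar Y}\Big]\le1.$$
By symmetry this holds for each of the at most $S^k$ ordered tuples of distinct sample indices. Summing one index at a time gives
$$\frac1{S^k}\sum_{s_1,\dots,s_k\text{ distinct}}\ \prod_{j=1}^kh_{\bar u}(z_{s_j})\ge\Big(P_Sh_{\bar u}-\frac kS\max_zh_{\bar u}\Big)_+^k.$$
Since $k\theta\le\eta$, (ii) follows. ∎

**Proposition 6:** Under (A) or (B), the following hold together with probability at least $1-6e^{-t}$.

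(i) $D(u)\le C\rho$ and $\|u-\bar u\|_H^2\le\eta\rho$.

(ii) $D(\bar u_{1-\sqrt\eta})-\sqrt\eta\,\rho\le D(u)\le D(\bar u_{1+\sqrt\eta})+\sqrt\eta\,\rho$.

(iii) $D(u)\le\frac12\|g\|_{H^{-1}}^2+\eta\rho$. If $\lambda_1=0$, then also $D(u)\ge\frac12\|g\|_{H^{-1}}^2-\eta\rho$.

**Proof:** We first show that, for $\eta$ below an absolute constant,

$$D(u)\le C\rho,\qquad -u^\top\Delta u\le C\eta\rho,\qquad \bar u^\top\Delta\bar u\le C\eta\rho. \tag{8}$$

Take $k=\lceil(t+\log\frac1\eta)/\eta\rceil$. Then $k\theta\le\eta^2/16$, $1/k\le\eta$, and $(e^t/\eta)^{1/k}\le e^\eta$. Apply Markov's inequality to Lemma 5. With probability at least $1-6e^{-t}$, the event $\mathcal E$, the bounds (5), and the following two bounds all hold:

$$(1-\eta)Ph_u\le e^\eta\,Y\max\{1,Y/\rho\}^\eta, \tag{9}$$

$$(1-\eta)\big(P_Sh_{\bar u}-\eta\|\bar u\|_H^2\big)\le e^\eta\,\bar Y\max\{1,\bar Y/\rho\}^\eta. \tag{10}$$

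Since $F(\bar u)\le0$, we have $D(\bar u)\le g^\top\bar u$. Then (5) forces $D(\bar u)\le\rho/2$, so $\|\bar u\|_H^2\le\rho$ and $\bar Y\le2\rho$. By (10), $(P_S-P)h_{\bar u}\le C\eta\rho$. Adding the bound on $f_{\bar u}$ from (5) proves the last claim of (8).

For $u$, strong convexity gives $F_S(0)\ge F_S(u)+\frac12\|u\|_{H_S}^2$, that is,

$$\|u\|_{H_S}^2+\Omega(u)\le g^\top u. \tag{11}$$

Let $q=\max\{1,\|u\|_H^2/\rho\}$. Convexity of $\Omega$ gives $D(u/\sqrt q)\le\rho/2+\Omega(u)/\sqrt q$. Applying (5) to $u/\sqrt q$ yields $g^\top u\le\rho\sqrt q+\Omega(u)/2$. With (11),
$$\|u\|_{H_S}^2+\tfrac12\Omega(u)\le\rho\sqrt q,\qquad\text{so}\qquad D(u)\le3\rho q,\quad Y\le3\rho\sqrt q.$$
Now (5) and (9) give
$$\|u\|_H^2\le\|u\|_{H_S}^2+(P-P_S)f_u+Ph_u\le\rho\sqrt q+C\eta\rho q+C\rho q^{3/4}.$$
If $q>1$, the left side equals $\rho q$. For small $\eta$ this forces $q\le C$, so $D(u)$, $\|u\|_{H_S}^2$, and $Y$ are at most $C\rho$. Returning to (9), we get $Ph_u\le(1+C\eta)Y\le P_Sh_u+C\eta\rho$. Together with (5), this completes (8).

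Run this argument with a small constant multiple of $\eta$, which changes only the constants in (A) and (B). For every $\eta\le1/2$ we may then assume that $-u^\top\Delta u$ and $\bar u^\top\Delta\bar u$ are at most $\eta\rho/2$.

(i) From $F_S(u)\le F_S(\bar u)$ and (3), we get $F(u)\le\min F+\eta\rho/2$. Strong convexity of $F$ gives $\|u-\bar u\|_H^2\le\eta\rho$.

(ii) Multiply $F(u)\le F(\bar u_c)+\eta\rho/2$ by $c$, and add $D(\bar u_c)-cg^\top\bar u_c\le D(u)-cg^\top u$. This gives $(c-1)(D(u)-D(\bar u_c))\le c\eta\rho/2$. Take $c=1\pm\sqrt\eta$.

(iii) By (11),
$$D(u)\le g^\top u-\tfrac12\|u\|_H^2-u^\top\Delta u\le\tfrac12\|g\|_{H^{-1}}^2+\eta\rho.$$
If $\lambda_1=0$, then $u=H_S^{-1}g$ and $\bar u=H^{-1}g$, so
$$g^\top u=-2F_S(u)\ge-2F_S(\bar u)=\|g\|_{H^{-1}}^2-\bar u^\top\Delta\bar u.$$
The lower bound follows from $D(u)=\frac12\|u\|_H^2\ge g^\top u-\frac12\|g\|_{H^{-1}}^2$. ∎

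The scale $\rho$ is computed on the sublevel sets of the penalized objective. Parts (i) and (ii) therefore retain the benefit of the $\ell_1$ penalty when (4) is loose. Only convexity of that penalty was used.

### B. The Ridge Penalty

When $\lambda_1=0$, the factor $\kappa$ can be moved inside the logarithm. Put
$$y_s=H^{-1/2}z_s,\qquad A=\lambda_2H^{-1},\qquad W=A+\frac1S\sum_sy_sy_s^\top=I+X.$$
Then $X=\sum_sX_s$, where $X_s=(y_sy_s^\top-Pyy^\top)/S$. Also $A+Pyy^\top=I$, $\|y_s\|_2^2\le\ell$, and $\|y_s\|_{A^{-1}}^2\le\kappa$.

Let $\mathcal D_k$ be the span of the $\mathbb R^d$-valued functions of the sample that depend on at most $k$ draws. Give it the inner product $\langle f,f'\rangle=\mathbb Ef^\top f'$ and the norm $\|\cdot\|_{L^2}$. Let $\mathbb E_s$ average over $z_s$, and let $Q_s=\mathrm{Id}-\mathbb E_s$. The operator $Q_s$ retains the Hoeffding components that involve $s$. Hence, for $f\in\mathcal D_k$,

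$$Q_sf\in\mathcal D_k,\qquad\sum_s\|Q_sf\|_{L^2}^2\le k\|f\|_{L^2}^2. \tag{12}$$

**Lemma 7:** Let $k\ge1$ and $f\in\mathcal D_k$.

(i) $Xf\in\mathcal D_{k+1}$. If $(k+1)\ell\le S$, then $\|Xf\|_{L^2}\le3\sqrt{(k+1)\ell/S}\,\|f\|_{L^2}$.

(ii) $\|W^{-1}f\|_{L^2}\le8k(1+\kappa/S)^3\|f\|_{L^2}$.

**Proof:** (i) The inclusion is immediate. Let $f'\in\mathcal D_{k+1}$. Since $\mathbb E_sX_s=0$,
$$\langle f',X_sf\rangle=\langle Q_sf',X_s\mathbb E_sf\rangle+\langle X_s\mathbb E_sf',Q_sf\rangle+\langle Q_sf',X_sQ_sf\rangle.$$
We have $\|X_s\|_2\le\ell/S$ and $\mathbb EX_s^2\preceq(\ell/S^2)I$. The latter gives $\sum_s\|X_s\mathbb E_sf\|_{L^2}^2\le(\ell/S)\|f\|_{L^2}^2$, and likewise for $f'$. Summing over $s$ with Cauchy–Schwarz and (12),
$$|\langle f',Xf\rangle|\le\Big(2\sqrt{(k+1)\ell/S}+(k+1)\ell/S\Big)\|f'\|_{L^2}\|f\|_{L^2}.$$
Take $f'=Xf$.

(ii) Let $\Gamma$ be the supremum of $\|W^{-1}f\|_{L^2}$ over unit vectors $f\in\mathcal D_k$. It is finite because $W\succeq A\succ0$. Fix such an $f$, and draw one more pair $z_0$. Then
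$$\|W^{-1}f\|_{L^2}^2=\mathbb E\|W^{-1}f\|_A^2+\mathbb E(y_0^\top W^{-1}f)^2.$$
The first term is at most $\mathbb Ef^\top W^{-1}f\le\Gamma$. Put $W_+=W+y_0y_0^\top/S$. By the Sherman–Morrison formula, the second term is at most $(1+\kappa/S)^2\,\mathbb E(y_0^\top W_+^{-1}f)^2$.

Let $f^{(s)}$ denote $f$ with $z_s$ replaced by $z_0$. Exchanging these two draws leaves $W_+$ unchanged, so
$$\mathbb E(y_0^\top W_+^{-1}f)^2=\frac1S\sum_{s=1}^S\mathbb E(y_s^\top W_+^{-1}f^{(s)})^2\le2\mathbb E\|f\|_{W_+^{-1}}^2+\frac{2\kappa}S\sum_{s=1}^S\mathbb E\|f-f^{(s)}\|_{W_+^{-1}}^2.$$
We have $f-f^{(s)}=Q_sf-(Q_sf)^{(s)}$. The same exchange and $W_+\succeq W$ give
$$\mathbb E\|f-f^{(s)}\|_{W_+^{-1}}^2\le4\mathbb E\|Q_sf\|_{W^{-1}}^2\le4\Gamma\|Q_sf\|_{L^2}^2.$$
Using (12) and taking the supremum over $f$,
$$\Gamma^2\le\Gamma+(1+\kappa/S)^2(2+8k\kappa/S)\,\Gamma.$$
Dividing by $\Gamma$ proves the claim. ∎

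**Proposition 8:** Under (C), with probability at least $1-e^{-t}$,
$$\|u-H^{-1}g\|_H\le\eta\big(2\|g\|_{H^{-1}}+\sqrt{V/S}\big).$$

**Proof:** Let $\gamma=H^{-1/2}g$. Then $\gamma\in\mathcal D_1$, $\|\gamma\|_{L^2}^2\le V/S$, and $\|u-H^{-1}g\|_H=\|W^{-1}X\gamma\|_2$. Take $k=\lceil t+3\log(4\kappa/\ell)\rceil$. For $x>-1$, considering $|x|\le\eta$ and $|x|>\eta$ separately gives
$$\frac{|x|}{1+x}\le2\eta+\eta^{1-k}\frac{|x|^k}{1+x}.$$
By the spectral theorem,
$$\|W^{-1}X\gamma\|_2\le2\eta\|\gamma\|_2+\eta^{1-k}\|W^{-1}X^k\gamma\|_2.$$
Condition (C) ensures $3\sqrt{(k+1)\ell/S}\le\eta e^{-2}$ and $1+\kappa/S\le2\kappa/\ell$. Apply Lemma 7(i) $k$ times, and then Lemma 7(ii) on $\mathcal D_{k+1}$. The last term has $L^2$ norm at most
$$8\eta(k+1)e^{-2k}(2\kappa/\ell)^3\sqrt{V/S}\le\eta e^{-t}\sqrt{V/S}.$$
Markov's inequality completes the proof. ∎

### C. The Number of Pairs

**Theorem 9:** Suppose that (A), (B), or (C) holds. With probability at least $1-p$,

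$$\mathcal L_N(w_S)-\mathcal L_N(w_N)\le(1+\eta)\frac V{2S}+\frac{C\nu t}{\eta S}, \tag{13}$$

and, if $\lambda_1=0$,

$$\mathcal L_N(w_S)-\mathcal L_N(w_N)\ge(1-\eta)\frac V{2S}-\frac{C\nu t}{\eta S}. \tag{14}$$

In particular, if also

$$S\ge(1+\eta)\frac V{2\varepsilon}+\frac{C\nu t}{\eta\varepsilon},$$

then with probability at least $1-p$ the objective error is at most $\varepsilon$ and $\|w_S-w_N\|_2^2\le2\varepsilon/\lambda_{\min}(H)$. If instead $\lambda_1=0$ and $S<(1-\eta)V/(2\varepsilon)-C\nu t/(\eta\varepsilon)$, then the objective error exceeds $\varepsilon$ with probability at least $1-p$.

**Proof:** Lemma 2 and the inequality $2\sqrt{V\nu t}\le\eta V+\nu t/\eta$ give

$$\Big|\|g\|_{H^{-1}}^2-\frac VS\Big|\le C\eta\frac VS+\frac{C\nu t}{\eta S}. \tag{15}$$

Under (A) or (B), combine (15) with Proposition 6(iii) and (4). Under (C), Lemma 2 and Proposition 8 give
$$\Big|\|u\|_H-\sqrt{V/S}\Big|\le C\eta\sqrt{V/S}+C\sqrt{\nu t/S},$$
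so (15) holds with $\|u\|_H^2=2D(u)$ in place of $\|g\|_{H^{-1}}^2$. In both cases the failure probability is at most $8e^{-t}=p$. Rescaling $\eta$ by a constant gives (13) and (14). The distance bound follows from $D(u)\ge\frac12\|u\|_H^2$. ∎

For the ridge penalty with $V\gg\nu t$, the success probability thus rises from at most $p$ to at least $1-p$ in a window of relative width $o(1)$ around $S=V/(2\varepsilon)$. This holds on every dataset for which that sample size meets one of the three conditions with $\eta=o(1)$.

For fixed $\lambda_2$, the dependence on $\varepsilon$ is $1/\varepsilon$. We can also compare with (1) in its own parameters. Suppose $R_xR_w\ge1$ and $\lambda_2\ge\varepsilon/R_w$. Then $V\le\kappa\le4R_xR_w/\varepsilon$ and $\nu\le9R_xR_w$. By Theorem 9 under (A), it suffices to take

$$S\ge CR_xR_w\Big(\frac1{\varepsilon^2}+\frac{\log(8/p)}\varepsilon\Big).$$

The dimension has disappeared, and the confidence no longer multiplies $\varepsilon^{-2}$. Even this worst-case form improves on (1) whenever $R_w\|\Sigma_N\|_2\ge1$, that is, whenever admissible weights can produce score differences of unit mean square. Only $\|w_N\|_2^2\le R_w$ is needed. If $\lambda_2<\varepsilon/R_w$, one can run MBA with ridge weight $\varepsilon/R_w$, which costs at most a further $\varepsilon/2$ in the original objective.

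## V. EXTREMAL EXAMPLES

For the ridge penalty and fixed $\eta$, the weaker of (B) and (C) reads

$$S\gtrsim\ell\,\big(t+\log\min\{d_\lambda,\kappa/\ell\}\big). \tag{16}$$

Both terms are needed, even for an upper bound with an arbitrary constant.

**Proposition 10:** Fix any $C_1>0$. In each case below there are datasets, with $\lambda_1=0$, and sample sizes $S$ for which $D(u)>C_1(V+\nu t)/S$ with probability greater than $p$.

(i) $p\le1/8$ is arbitrary, and $S\ge\ell t/5$. Moreover $\kappa/\ell$ depends only on $C_1$.

(ii) $p=1/2$, and $S\ge\frac\ell5\log\min\{d_\lambda,\kappa/\ell\}$. Here $d_\lambda$ and $\kappa/\ell$ can be any sufficiently large numbers, up to a factor of two.

**Proof:** In both cases there are $n\ge4$ positives and one negative, placed at the origin. We take $\lambda_2=1/(an)$ with $a\ge1$. In (i), $d=1$, one positive equals $1$, and the others equal $0$. In (ii), $d=n$ and the positives are the standard basis vectors. In both cases
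$$H=\frac{1+a}{an}I,\qquad \ell=\frac{an}{1+a},\qquad \frac\kappa\ell=1+a,\qquad \nu=\frac1{(1+a)^2},$$
and every coordinate of $w_N$ equals $a/(1+a)$. A coordinate is absent from the sample with probability $(1-1/n)^S>e^{-2S/n}$. It then vanishes in $w_S$ and contributes at least $1/(4n)$ to $D(u)$.

(i) Here $V\le\nu$. Take $S=\lfloor nt/4\rfloor\ge nt/5$. With probability greater than $e^{-t/2}\ge p$ we have $D(u)\ge1/(4n)$. Meanwhile $(V+\nu t)/S\le10/(a^2n)$. Choose $a^2>40C_1$.

(ii) Here $d_\lambda=\ell$ and $V=\nu\ell$. Let $m=\min\{a,n\}$ be large, and take $S=\lfloor\frac n4\log m\rfloor$. This satisfies the stated lower bound on $S$, and $S\ge n$. The number of absent coordinates has mean at least $n/\sqrt m\ge\sqrt n$. Its variance is at most its mean, because the absences are negatively correlated. By Chebyshev's inequality, $D(u)\ge1/(8\sqrt m)$ with probability at least $1-4/\sqrt n$. Meanwhile $(V+\nu t)/S\le(1+t)/m^2$, and the ratio tends to infinity with $m$. ∎

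Part (i) also shows that $\kappa t$ is the correct order in (A), among conditions that involve only $\kappa$ and $p$.

The one-hot dataset in (ii) separates Theorem 9 from analyses based on spectral approximation. Fix $a>1$, $\eta$, and $p$, and let $n\to\infty$. Since $V/\nu\to\infty$, the theorem determines the error within a factor $1\pm2\eta$ at a sample size $S=O(n)$. At that size a constant fraction of the features has never been drawn, so the smallest eigenvalue of $H^{-1/2}H_SH^{-1/2}$ is $1/(1+a)$. Even $H_S\succeq H/2$ requires every feature to be drawn, which takes order $n\log n$ pairs.

## VI. CONCLUSION

MBA reaches objective error $\varepsilon$ with about $V/(2\varepsilon)$ pairs, up to a confidence term, as soon as the sample size exceeds a constant multiple of $\kappa\log(8/p)$. The guarantee covers the elastic net, makes no distributional assumption, and has no dimension factor. For the ridge penalty it is matched from below on each dataset, and the condition (16) has the optimal order. Two questions remain open: whether (16) also suffices when $\lambda_1>0$, and whether the factor $\eta^{-3}$ in (A) can be reduced to $\eta^{-2}$.
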